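\documentclass[letterpaper,11pt,abstracton]{scrartcl}
\usepackage{fullpage,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\qed}{\hfill$\diamond$\medskip}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\pfof}[1]{\noindent\textbf{Proof of Theorem \ref{#1}: }}
\newtheorem{tm}{Theorem}[section]
\newtheorem{lemma}[tm]{Lemma}
\newtheorem{cor}[tm]{Corollary}
\newtheorem{dfn}[tm]{Definition}

\begin{document}

\title{Conditional lower bounds for ordering with precedence constraints and budget minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the bipartite graph ordering problem of Rafiey, Kinne, Ma\v nuch and Rafiey, one side of an $n$-vertex bipartite graph $H=(B,S)$ is bought and the other is sold. A vertex can be sold only after its neighbors have been bought, and one asks for the least starting capital that suffices. Those authors solve the problem in time $O^*(2^n)$, or in time $O^*(4^n)$ with polynomial space, and give polynomial-time algorithms for bipartite permutation graphs and some other classes. We study how far these results can be improved.

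Let $m=\min(|B|,|S|)$. We give a randomized algorithm that uses time $O^*(2^m)$ and polynomial space. The base $2$ is optimal unless weighted Max-SAT on $\nu$ variables, with clauses of unrestricted width and number, can be solved in time $O^*((2-\varepsilon)^\nu)$ for some $\varepsilon>0$. Even for unit prices, time $2^{o(m)}n^{O(1)}$ is impossible unless $\mathrm{FPT}=\mathrm{W}[1]$.

In the application to RNA folding, bipartite permutation graphs arise from structures with a single hairpin, and an $n^{O(\Phi)}$ algorithm is known for $\Phi$ hairpins. We prove that the problem is W[1]-hard with respect to $\Phi$, again for unit prices. We also rule out time $n^{O(\Phi^{1-\varepsilon})}$ under the Satisfiability Hypothesis of Stearns and Hunt. None of our bounds uses the Exponential Time Hypothesis.
\end{abstract}

\section{Motivation and Introduction}\label{sec:intro}

\paragraph{Buying and Selling with Precedence Constraints}
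Let $H=(B,S)$ be a bipartite graph in which each vertex $v$ has a non-negative integer price $w(v)$. We start with capital $K\ge 0$ and process the vertices one at a time. Buying $b\in B$ lowers the capital by $w(b)$. Selling $s\in S$ raises it by $w(s)$, and is allowed only when all neighbors of $s$ have been bought. The \emph{budget} $bg(H)$ is the least $K$ with which all vertices can be processed so that the capital is never negative. Rafiey, Kinne, Ma\v nuch and Rafiey \cite{RKMR} call the computation of $bg(H)$ the \emph{bipartite graph ordering problem}.

We write $n=|B|+|S|$ and $m=\min(|B|,|S|)$. The notation $O^*$ hides a polynomial in the length of the input.

\paragraph{Applications}
In production planning, $B$ is a set of resources and $S$ is a set of products. A few resources may be combined into a great many products, so $m$ can be far smaller than $n$.

In molecular folding, $B$ and $S$ are two RNA secondary structures. Each is a set of pairwise non-crossing arcs above a line, and an arc of $B$ is adjacent to the arcs of $S$ that cross it. Graphs obtained in this way are \emph{circle bipartite graphs}. With unit prices, $bg(H)$ is the energy barrier of a direct refolding from $B$ to $S$. A \emph{hairpin} is an arc that encloses no other arc of its own structure. We write $\Phi$ for the total number of hairpins in the two structures.

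\paragraph{Previous Work}
The problem is a case of sequencing to minimize the maximum cumulative cost \cite{AK78}. It is NP-complete on circle bipartite graphs with unit prices \cite{MTSC}. Jin et al.\ \cite{JPSVW} prove strong NP-hardness of a closely related memory scheduling problem on very simple series-parallel graphs.

Theorem 1.1 of \cite{RKMR} gives algorithms with time and space $O^*(2^n)$, and with time $O^*(4^n)$ and polynomial space. Both come from the vertex ordering framework of Bodlaender et al.\ \cite{BFKKT}. Applying that framework to the smaller side only (see Section \ref{sec:simple}) replaces $n$ by $m$ in both bounds.

Theorem 1.2 of \cite{RKMR} lists polynomial cases, among them the bipartite permutation graphs. These can be drawn with one hairpin in each structure. The last section of \cite{RKMR} suggests looking for fixed-parameter algorithms on circle bipartite graphs. Bulteau, Marchand and Ponty \cite{BMP} studied the parameterized complexity of the unit-price problem and related it to directed pathwidth. Together with Boury \cite{BBMP} they obtained an $n^{O(\Phi)}$ algorithm for RNA instances; their name for the hairpin parameter is \emph{arboricity}. We know of no earlier lower bound on the dependence on $\Phi$, and of no tight bound on the dependence on $m$.

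\paragraph{Complexity Assumptions}
The Exponential Time Hypothesis has recently been refuted, and with it the strong version for clauses of bounded width; see \cite{MIT,KPSXZ}. Subexponential algorithms have also appeared for several ordering problems, including directed pathwidth \cite{Sub}. It is therefore natural to ask whether enumerating subsets can be avoided for the budget as well. We use three assumptions that, as far as we know, remain open.
\begin{itemize}
\item $\mathrm{FPT}\ne\mathrm{W}[1]$.
\item The \emph{Satisfiability Hypothesis} \cite{SH90,MIT}: for no $\varepsilon>0$ can 3-SAT with $M$ clauses be solved in time $2^{O(M^{1-\varepsilon})}$.
\item The \emph{Max-SAT assumption}: for no $\varepsilon>0$ does a randomized algorithm solve weighted Max-SAT on $\nu$ variables in time $O^*((2-\varepsilon)^\nu)$. Here neither the width nor the number of clauses is restricted. This assumption follows from the same statement for CNF-SAT.
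\end{itemize}

\subsection{Our Results}

\paragraph{Exponential-time Exact Algorithms}
We first show that, with randomization, polynomial space costs only a polynomial factor in time.

\begin{tm}\label{thm:alg}
The bipartite graph ordering problem has a bounded-error randomized algorithm that uses time $O^*(2^m)$, and hence $O^*(2^{n/2})$, and polynomial space.
\end{tm}

The next theorem shows that the base is at least that of Max-SAT, whatever the latter may be.

\begin{tm}\label{thm:base}
Let $c>1$, and suppose the bipartite graph ordering problem can be solved in time $O^*(c^m)$. Then for every fixed $c'>c$, weighted Max-SAT on $\nu$ variables, with clauses of unrestricted width and number, can be solved in time $O^*(c'^{\,\nu})$. This holds for deterministic and for randomized algorithms. In particular, under the Max-SAT assumption the bound $O^*(2^m)$ has the optimal base, even if exponential space is allowed.
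\end{tm}

That reduction needs large prices. For unit prices we prove that the dependence on $m$ remains exponential.

\begin{tm}\label{thm:unit}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, the bipartite graph ordering problem with unit prices has no deterministic algorithm with running time $2^{o(m)}n^{O(1)}$.
\end{tm}

In both reductions $S$ is much larger than $B$. They concern the parameter $m$ and do not determine the best running time in terms of $n$ alone.

\paragraph{Polynomial-time Cases}
Our last result shows that, as one moves from bipartite permutation graphs to general RNA instances, the degree of the polynomial has to grow. It also shows that the exponent in \cite{BBMP} is nearly optimal.

\begin{tm}\label{thm:hairpin}
On circle bipartite graphs with unit prices, given together with their arcs, deciding whether $bg(H)\le K$ is W[1]-hard with respect to the number $\Phi$ of hairpins. Under the Satisfiability Hypothesis it cannot be done in time $n^{O(\Phi^{1-\varepsilon})}$ for any $\varepsilon>0$.
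\end{tm}

\paragraph{The Main Idea}
A product that can be sold stays available when more is bought, so the graph cannot directly forbid a combination of purchases. Section \ref{sec:clock} gets around this. A few added vertices force every feasible ordering to choose a set $X$, leave it unchanged, and pass a sequence of inequalities. We choose inequalities whose sum is an identity, so that all of them must be tight. This imposes equations on $X$, and gives both Theorem \ref{thm:base} and Theorem \ref{thm:hairpin}.

\section{Some Simple Facts}\label{sec:simple}

We use $|X|$ for the cardinality of a set and $w(X)$ for its total price. As in \cite{RKMR}, for $X\subseteq B$ we let $N^*(X)$ be the set of sold vertices all of whose neighbors are in $X$.

\paragraph{Ordering One Side}
Put $f(X)=w(X)-w(N^*(X))$. For each $s\in S$ the indicator of $N(s)\subseteq X$ is a supermodular function of $X$. Hence $f$ is submodular:
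\[ f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y). \]
It never hurts to sell a vertex as soon as possible. So for $K\ge0$ we have $bg(H)\le K$ if and only if $B$ has an ordering $b_1,b_2,\dots$ with
\begin{equation}\label{eq:order}
f(\{b_1,\dots,b_{i-1}\})+w(b_i)\le K\qquad\text{for all }i.
\end{equation}

\paragraph{Exchanging the Sides}
Let $H'$ be $H$ with the roles of $B$ and $S$ exchanged. The valid orderings of $H'$ are the reversals of those of $H$. The net cost of a prefix in $H$ equals $w(B)-w(S)$ plus the net cost of its complement in $H'$. Thus $bg(H)=bg(H')+w(B)-w(S)$, and an algorithm may assume $|B|=m$.

\paragraph{Passing to Unit Prices}
Vertices of price zero can be bought first or sold last, so they may be deleted. Replacing every other vertex $v$ by $w(v)$ twins of price one does not change the budget. In one direction, process the twins of each vertex consecutively. In the other, buy $b$ at the time of its last twin and sell $s$ at the time of its first twin. This ordering is valid and has at least as much capital at every moment.

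If the vertices are arcs, we draw twins as nested parallel arcs. The number of hairpins of a structure is the largest number of its arcs that span pairwise disjoint intervals. So neither operation increases $\Phi$.

\paragraph{Arcs as Words}
We describe arcs by the word that lists their endpoints from left to right. Each letter occurs twice, and $b$ crosses $s$ exactly when $b$ occurs once between the two occurrences of $s$.

For example, in a bipartite permutation graph one can number $B$ as $b_1,\dots,b_p$ so that the non-empty neighborhoods are intervals $\{b_i,\dots,b_j\}$, and sort these so that both ends are non-decreasing. Start from $b_1\cdots b_p\,b_p\cdots b_1$. Put the ends of each sold arc just before the first $b_i$ and just before the second $b_j$. The sold arcs can then be nested, and each structure has one hairpin.

\section{An Exponential-time Algorithm in Polynomial Space}\label{sec:alg}

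Here we prove Theorem \ref{thm:alg}. Assume $|B|=m\ge1$ and fix $K\ge0$. Let $\Gamma$ be the \emph{undirected} graph on the subsets of $B$ in which $X$ and $X\cup\{b\}$, for $b\notin X$, are adjacent when $f(X)+w(b)\le K$. By (\ref{eq:order}), $bg(H)\le K$ if and only if $\Gamma$ has a path of length $m$ from $\emptyset$ to $B$.

A longer path may undo purchases. The next lemma shows that this gives no advantage. Its proof adapts the uncrossing argument of Bienstock and Seymour \cite{BS91}; see \cite{LM} for a related use of graph searching in bipartite reconfiguration.

\begin{lemma}\label{lm:mono}
If $\emptyset$ and $B$ lie in the same component of $\Gamma$, then they are joined by a path of length $m$.
\end{lemma}
\pf Call a sequence $\emptyset=X_0,X_1,\dots,X_\ell=B$ \emph{admissible} if each $X_{i+1}\setminus X_i$ is either empty or a single vertex $b$ with $f(X_i)+w(b)\le K$. A path from $\emptyset$ to $B$ in $\Gamma$ is admissible. Among the admissible sequences of the same length, choose one that minimizes $\sum f(X_i)$ and, subject to this, $\sum|X_i|$.

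Suppose $X_{i-1}\not\subseteq X_i$ for some $i$. Then $2\le i\le\ell-1$. Put $U=X_{i-1}\cup X_i$ and $D=X_{i-1}\cap X_i$.

If $f(U)<f(X_i)$, replace $X_i$ by $U$. The sequence stays admissible, because $U\setminus X_{i-1}=X_i\setminus X_{i-1}$ and $X_{i+1}\setminus U\subseteq X_{i+1}\setminus X_i$.

Otherwise submodularity gives $f(D)\le f(X_{i-1})$, and we replace $X_{i-1}$ by its proper subset $D$. The sequence stays admissible, because $D\setminus X_{i-2}\subseteq X_{i-1}\setminus X_{i-2}$ and $X_i\setminus D=X_i\setminus X_{i-1}$.

Both cases contradict the choice of the sequence. So the sets form a chain, and deleting repetitions leaves the required path. \qed

We can therefore search $\Gamma$ by a random walk, as in Aleliunas et al.\ \cite{AKLLR}. Since the target is within distance $m$ whenever it is reachable, the walk needs time only nearly linear in the size of $\Gamma$.

\begin{algorithm}[H]
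\begin{algorithmic}[1]
\State $X\gets\emptyset$
\For{$2m^22^m$ steps}
  \State choose $b\in B$ uniformly at random
  \If{$X$ and $X\triangle\{b\}$ are adjacent in $\Gamma$} $X\gets X\triangle\{b\}$
  \EndIf
  \If{$X=B$} \Return True
  \EndIf
\EndFor
\State \Return False
\end{algorithmic}
\caption{\textsc{BudgetWalk}$(H,K)$}\label{alg:walk}
\end{algorithm}

\pfof{thm:alg} Algorithm \ref{alg:walk} stores one subset and a counter. By Lemma \ref{lm:mono}, the answer True is always correct.

Suppose $bg(H)\le K$, and let $\mathcal C$ be the component of $\emptyset$ in $\Gamma$. The transition matrix of the walk is symmetric, so its stationary distribution on $\mathcal C$ is uniform. The expected return time to any $Y\in\mathcal C$ is therefore $|\mathcal C|\le2^m$. Let $h(X,Y)$ be the expected time to reach $Y$ from $X$. If $X$ is adjacent to $Y$, the walk moves from $Y$ to $X$ with probability $1/m$, and so $h(X,Y)/m\le 2^m$. Adding along a path of length $m$ gives $h(\emptyset,B)\le m^22^m$. By Markov's inequality the algorithm returns True with probability at least $1/2$.

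Repetition reduces the error, and binary search over $0\le K\le w(B)$ finds $bg(H)$. An optimal ordering is found one vertex at a time, by running the test on the instance that remains after each affordable purchase. \qed

The analysis of the walk used only (\ref{eq:order}) and submodularity. Take $w=0$ and let $f(X)$ be the weight of the edges leaving a vertex set $X$. This gives the following, for which the polynomial-space bound of \cite{BFKKT} is $O^*(4^n)$.

\begin{cor}
The cutwidth of an $n$-vertex graph with non-negative integer edge weights can be computed by a bounded-error randomized algorithm in time $O^*(2^n)$ and polynomial space.
\end{cor}

\section{Definitions and Concepts for the Reductions}\label{sec:clock}

\begin{dfn}\label{def:test}
A \emph{test} consists of a bipartite graph $H_0=(B_0,S_0)$ with prices, disjoint sets $R_1,\dots,R_T$ of further sold vertices with prices and with neighborhoods in $B_0$, and integers $\theta_0,\dots,\theta_T$. The further vertices are called \emph{rewards}. For $X\subseteq B_0$ and $0\le t\le T$ put
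\[ F_t(X)=w(X)-w\bigl(\{s\in S_0\cup R_1\cup\dots\cup R_t : N(s)\subseteq X\}\bigr). \]
The set $X$ \emph{passes} if $F_t(X)\le\theta_t$ for all $t$.
\end{dfn}

Let $\rho$ be the total price of the rewards, and put
\[ \Lambda=\rho+\max_t|\theta_t|+1,\qquad P=(T+2)\Lambda,\qquad K=3P. \]
We call the test \emph{regular} if every vertex of $B_0$ has price $P$ and $F_0(X)\ge0$ for all $X\subseteq B_0$. The number $P$ depends only on the rewards and the thresholds. We may therefore use it when we set the prices in $H_0$.

\begin{dfn}\label{def:clock}
Let $\sigma_0=K$, and let $\sigma_t=(T+2-t)\Lambda$ for $1\le t\le T+1$. The \emph{clocked graph} of a test consists of $H_0$, the rewards, and the following vertices:
\begin{itemize}
\item for $1\le t\le T+1$, a bought \emph{clock vertex} $y_t$ of price $\sigma_{t-1}-\theta_{t-1}$, joined to every vertex of $R_t$ (where $R_{T+1}=\emptyset$);
\item for $1\le t\le T+1$, a sold vertex $q_t$ of price $\sigma_t-\theta_{t-1}$, whose only neighbor is $y_t$;
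\item a sold vertex $z$ of price $w(B_0)$, whose neighbors are $y_1,\dots,y_{T+1}$.
\end{itemize}
\end{dfn}

All these prices are non-negative. Buying $y_t$ and selling $q_t$ has net cost $\sigma_{t-1}-\sigma_t\ge\Lambda$.

\begin{lemma}\label{lm:clock}
Let $H$ be the clocked graph of a regular test.
\begin{itemize}
\item[(a)] If $bg(H)\le K$, then some set passes the test.
\item[(b)] If $X$ passes, and the subgraph of $H_0$ induced by $X\cup N^*(X)$ has budget at most $K$, then $bg(H)\le K$.
\end{itemize}
\end{lemma}
\pf (a) Take an ordering that is feasible with capital $K$, and follow it up to the purchase of the last clock vertex. During this time $z$ cannot be sold. If the clock vertices bought so far are those with indices in $Y$, then $F_0\ge0$ shows that the capital is at most
\begin{equation}\label{eq:cap}
K-\sum_{j\in Y}(\sigma_{j-1}-\sigma_j)+\rho .
\end{equation}

We claim that the clock vertices are bought in the order $y_1,\dots,y_{T+1}$. If not, let $t$ be the least index such that some $y_j$ with $j>t$ precedes $y_t$. By minimality, $y_1,\dots,y_{t-1}$ also precede $y_t$. By (\ref{eq:cap}), the capital just before $y_t$ is at most
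\[ \sigma_{t-1}-\Lambda+\rho<\sigma_{t-1}-\theta_{t-1}=w(y_t), \]
a contradiction.

Once $y_1$ has been bought, (\ref{eq:cap}) is at most $\sigma_1+\rho<P$. So no vertex of $B_0$ is bought between $y_1$ and $y_{T+1}$. Let $X$ be the part of $B_0$ bought before $y_1$. For $0\le t\le T$, the capital just before $y_{t+1}$ is at most $\sigma_t-F_t(X)$. It must be at least $w(y_{t+1})=\sigma_t-\theta_t$. Hence $X$ passes.

(b) Process $X\cup N^*(X)$ in $H_0$, which leaves capital $\sigma_0-F_0(X)$. Whenever the capital is $\sigma_t-F_t(X)$ we can afford $y_{t+1}$, because $X$ passes. If $t<T$, we then sell $q_{t+1}$ and the available vertices of $R_{t+1}$, and reach capital $\sigma_{t+1}-F_{t+1}(X)$. In this way all clock vertices are bought. Selling $z$ now pays for the rest of $B_0$. \qed

A test gives only upper bounds, and $F_t(X)$ is non-increasing in $t$. The following linear forms turn such bounds into equations. For $A=(A_1,\dots,A_J)\in\mathbb Z^J$ and $0\le\ell\le J$, let
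\[ L_\ell(A)=\sum_{j=1}^J(J+1-j)A_j-(J+1)\sum_{j=1}^{\ell}A_j . \]

\begin{lemma}\label{lm:balance}
If $A,C\in\mathbb Z^J$ and $L_\ell(A)\le L_\ell(C)$ for all $0\le\ell\le J$, then $A=C$.
\end{lemma}
\pf The term $A_j$ occurs in the second sum for exactly $J+1-j$ values of $\ell$. Hence $\sum_{\ell=0}^J L_\ell$ is identically zero, and all $J+1$ inequalities are equalities. Finally, $L_{j-1}(A)-L_j(A)=(J+1)A_j$, and likewise for $C$. \qed

\section{Lower Bound for Arbitrary Prices}\label{sec:base}

To prove Theorem \ref{thm:base} we can afford only about one bought vertex per variable. We split the variables into blocks and fix the number of true variables in each block, a device also used by Cygan et al.\ \cite{CDL}. Once this number is fixed, a sold vertex can certify that a variable is false by naming the true variables of its block. We identify an assignment with its set of true variables.

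\begin{lemma}\label{lm:blocks}
Let a formula on $\nu\ge1$ variables have $M$ clauses of width at most $d$, with non-negative integer weights. Let the variables be partitioned into blocks $V_1,\dots,V_J$ of size at most $g$, and let integers $C_1,\dots,C_J$ and $W$ be given. In time $O^*(2^{gd})$ one can construct $H=(B,S)$ and $K$ with $|B|=\nu+J+2$ and the following property. We have $bg(H)\le K$ if and only if some assignment $X$, with $|X\cap V_j|=C_j$ for all $j$, satisfies clauses of total weight at least $W$.
\end{lemma}
\pf We define a test with $T=J+1$. The set $B_0$ consists of the variables, each of price $P$. For each $x\in V_j$ we create two sold vertices with neighborhood $\{x\}$: one in $S_0$ of price $P-(J+1-j)$, and one in $R_j$ of price $J+1$. The first price is positive because $P>\rho\ge J+1$.

Now consider a clause, and let $U$ be the union of the blocks that it meets. Take each $Z\subseteq U$ that has exactly $C_j$ elements in every block $V_j\subseteq U$ and that satisfies the clause. For each such $Z$, put into $R_{J+1}$ a reward with neighborhood $Z$, priced at the weight of the clause. This gives at most $2^{gd}M$ rewards. The thresholds are
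\[ \theta_\ell=L_\ell(C)\quad(0\le\ell\le J),\qquad \theta_{J+1}=L_J(C)-W . \]

For $0\le\ell\le J$ we have $F_\ell(X)=L_\ell(|X\cap V_1|,\dots,|X\cap V_J|)$. In particular $F_0\ge0$, so the test is regular. By Lemma \ref{lm:balance}, the first $J+1$ inequalities hold exactly when $|X\cap V_j|=C_j$ for all $j$. For such an $X$, a set $Z$ as above is contained in $X$ exactly when $Z=X\cap U$. So each satisfied clause contributes one reward, and each other clause contributes none. The last inequality then says that the satisfied weight is at least $W$.

A passing set can be processed in $H_0$ one variable at a time, with capital $\theta_0+P\le K$. Lemma \ref{lm:clock} now shows that the clocked graph has the required property. \qed

\pfof{thm:base} Fix an integer $g$ with $c\,(c(g+1))^{1/g}\le c'$. Consider a formula with $\nu$ variables and $M\ge1$ clauses, where no clause contains a variable twice. Put $d=\lceil\log_{c'}(2M)\rceil$, so that $2^{gd}$ is polynomial in $M$.

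First suppose that all clauses have width at most $d$. Use $J=\lceil\nu/g\rceil$ blocks, try the at most $(g+1)^J$ possible vectors $C$, and search for the best $W$ by bisection. By Lemma \ref{lm:blocks} this finds the optimum in time
\[ O^*\bigl((g+1)^Jc^{\,\nu+J+2}\bigr)=O^*(c'^{\,\nu}). \]

Wider clauses are removed by the width reduction of Schuler \cite{Sch}, which was applied to Max-SAT in \cite{DW}. Truncate every clause of width greater than $d$ to its first $d$ literals, and solve the resulting formula as above. In addition, for each such clause, set its first $d$ literals to false in the untruncated formula and recurse on the remaining variables, keeping the same $d$. Return the largest value found.

No value found exceeds the optimum. An optimal assignment either satisfies all the clauses that were shortened, in which case the first call finds its value, or falsifies one of them, in which case a recursive call does.

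The running time on $\nu$ variables satisfies $\tau(\nu)\le p\,c'^{\,\nu}+M\tau(\nu-d)$, where $p$ is polynomial in the length of the original formula and the last term is absent when $\nu\le d$. Since $c'^{\,d}\ge2M$, induction gives $\tau(\nu)\le2p\,c'^{\,\nu}$. If the ordering algorithm is randomized, we repeat each call polynomially many times and take a union bound over the calls. \qed

\section{Lower Bound for Unit Prices}\label{sec:unit}

For Theorem \ref{thm:unit} we reduce $k$-\textsc{Clique} on $\nu$ vertices to an instance with $m\le h(k)\log\nu$. This way of deriving exponential lower bounds from $\mathrm{FPT}\ne\mathrm W[1]$ is used in \cite{KPSXZ,Exact}. We need sets whose intersection shrinks sharply when a $(k+1)$-st set is added. Such threshold families were introduced by Lin \cite{Lin} for the biclique problem, and Karthik and Livni Navon \cite{KN} build related ones from codes. The following version has a ground set of logarithmic size.

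\begin{lemma}\label{lm:threshold}
There is a computable function $h$ with the following property. Given $k,\nu\ge2$, put $\kappa=\binom k2$. In time $h(k)\nu^{O(1)}$ one can construct an integer $\mu\ge4$, a set $B$ with $\kappa\mu\le|B|\le h(k)\log_2\nu$, and subsets $C_1,\dots,C_\nu$ of $B$, such that any $k$ of the subsets have at least $\kappa\mu$ common elements and any $k+1$ have at most $\mu/2$.
\end{lemma}
\pf Write $[a]=\{1,\dots,a\}$. Let $r=4\kappa$, $Q=4\binom{k+1}2r^{k+1}$ and $\ell=Q\lceil\log_2\nu\rceil$.

We first build words $c_1,\dots,c_\nu\in[Q]^\ell$, one position at a time. Give a pair of words weight $2^a$ if they agree in $a$ of the earlier positions. At the new position, go through the words in turn. Give each the symbol that minimizes the total weight of its agreements with the preceding words. The agreeing pairs then carry at most a $1/Q$ fraction of the weight, so the total weight grows by a factor of at most $1+1/Q$. At the end it is at most $\nu^2e^{\ell/Q}$. Hence any two words agree in at most $2\log_2\nu+2\ell/Q\le4\ell/Q$ positions.

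Let $B$ be the set of pairs $(i,\varphi)$ with $i\in[\ell]$ and $\varphi:[Q]\to[r]$. Put
\[ C_v=\{(i,\varphi):\varphi(c_v(i))=1\},\qquad \mu=4|B|\,r^{-k-1}. \]
Since $|B|=\ell r^Q$, the number $\mu$ is an integer and is at least $4$. If some words show $j$ distinct symbols at position $i$, then the intersection of their sets contains a fraction $r^{-j}$ of the pairs with first entry $i$. So any $k$ sets share at least $|B|r^{-k}=\kappa\mu$ elements. Any $k+1$ words show $k+1$ distinct symbols outside a fraction $\binom{k+1}2\cdot4/Q=r^{-k-1}$ of the positions. So their sets share at most $2|B|r^{-k-1}=\mu/2$ elements. \qed

\pfof{thm:unit} Let $G$ be a graph on $[\nu]$, and take $B$ from Lemma \ref{lm:threshold}. For each edge $uv$ of $G$, create $\mu$ sold vertices with neighborhood $B\setminus(C_u\cap C_v)$. All prices are one, and $K=|B|-\kappa\mu$.

Suppose $G$ has a $k$-clique. Choose a set $U$ of $\kappa\mu$ elements common to the $k$ corresponding sets. Buy $B\setminus U$, sell the $\kappa\mu$ vertices that belong to the edges of the clique, and buy $U$. This shows $bg(H)\le K$.

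Conversely, take an ordering that is feasible with capital $K$. Consider a moment at which the set $U$ of vertices of $B$ not yet bought has size $\mu-1$. Let $I=\{v:U\subseteq C_v\}$. Since $\mu-1>\mu/2$, we have $|I|\le k$. Every vertex sold so far belongs to an edge inside $I$. If there are $e$ such edges, the capital is at most
\[ K-(|B|-\mu+1)+\mu e=\mu-1-\mu(\kappa-e). \]
This is non-negative only if $e\ge\kappa$, so $I$ is a $k$-clique.

Now suppose the ordering problem can be solved in time $2^{m/\lambda(m)}n^{O(1)}$, where, as usual, $\lambda$ is computable, non-decreasing and unbounded. Our instance has $m\le h(k)\log_2\nu$ and $n\le h(k)\nu^{O(1)}$. If $\lambda(m)\ge h(k)$, then $2^{m/\lambda(m)}\le\nu$. Otherwise $m$ is bounded by a computable function of $k$. Thus $k$-\textsc{Clique} is fixed-parameter tractable, and $\mathrm{FPT}=\mathrm W[1]$. \qed

\section{Lower Bound for Circle Bipartite Graphs with Few Hairpins}\label{sec:hairpin}

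We prove Theorem \ref{thm:hairpin} by a reduction from 2-CSP. An instance has variables over an alphabet $\{0,\dots,s-1\}$, with $s\ge2$. Each constraint is a non-empty list of the pairs of values allowed for two distinct variables.

A number will be stored as the depth to which two neighboring stems have been opened. Without crossings among the sold arcs, we can read this number once from the left and once from the right. We therefore pass through equations in which every unknown occurs twice.

\begin{dfn}\label{def:system}
A \emph{read-twice system} consists of unknowns $\xi_i\in\{0,\dots,D_i\}$, where $D_i\ge1$, and equations $A_j(\xi)=C_j$ for $1\le j\le J$. Each $A_j$ is a non-empty sum of \emph{terms} $a(\xi_i)$. Every term has its own non-decreasing integer function $a$, given by a table, with $a(0)=0$. Each unknown occurs in exactly two terms.
\end{dfn}

\begin{lemma}\label{lm:system}
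A 2-CSP instance with $k$ constraints can be transformed in polynomial time into a read-twice system that is solvable if and only if the instance is satisfiable. The system has $O(k)$ unknowns, and all its numbers are bounded by a polynomial in $k$ and $s$.
\end{lemma}
\pf Discard unused variables. Replace each variable by a path of copies joined by equality constraints, with one copy for each constraint in which it occurs. There are now $O(k)$ variables and constraints, and each variable is in at most three constraints.

Let $D=s^2$. For each constraint $e$, number its allowed pairs $0,\dots,D$, with repetitions. An unknown $\xi_e\in\{0,\dots,D\}$ selects one of them.

We write one equation for each variable $j$. Let $\alpha_1,\alpha_2,\dots$ be the values given to $j$ by the pairs selected for its constraints. According as $j$ is in one, two or three constraints, consider the expression
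\[ 0,\qquad \alpha_1-\alpha_2,\qquad\text{or}\qquad(\alpha_1-\alpha_2)+s(\alpha_2-\alpha_3). \]
It has absolute value less than $s^2$, and it vanishes exactly when the values agree. It can be written as $\sum_{e\ni j}\beta_{e,j}(\xi_e)$, where $\beta_{e,j}$ is the value given to $j$ times a coefficient of absolute value at most $s$. In particular, any two values of $\beta_{e,j}$ differ by less than $s^2$.

Take a new unknown $\eta_j\in\{0,\dots,3D\}$, and let equation $j$ be
\[ s^2\eta_j+\sum_{e\ni j}\bigl(s^2\xi_e+\beta_{e,j}(\xi_e)-\beta_{e,j}(0)\bigr)=3Ds^2-\sum_{e\ni j}\beta_{e,j}(0). \]
Every term is increasing and vanishes at zero. Reducing the equation modulo $s^2$ shows that it implies $\sum_{e\ni j}\beta_{e,j}(\xi_e)=0$. Conversely, if this sum is zero, then $\eta_j=3D-\sum_{e\ni j}\xi_e$ solves the equation.

Each $\xi_e$ occurs in two terms. We add an identically zero term in $\eta_j$ to equation $j$, so that $\eta_j$ occurs twice as well. \qed

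\begin{lemma}\label{lm:arcs}
From a read-twice system with $k$ unknowns, written in unary, one can construct in polynomial time an integer $K$ and the arcs of a circle bipartite graph $H$ with unit prices. It has $\Phi\le7k+2$, and $bg(H)\le K$ if and only if the system is solvable.
\end{lemma}
\pf We define a test, check that it expresses the system, and draw its clocked graph.

\emph{The test.} Consider an unknown with range $\{0,\dots,D\}$. Let its terms be $a$ in equation $j$ and $a'$ in equation $j'$, and put
\[ u(p)=(J+1-j)\,a(p)+(J+1-j')\,a'(p). \]
Add vertices $x_1,\dots,x_D,x'_1,\dots,x'_D$ of price $P$ to $B_0$. For $1\le p\le D$ create three sold vertices:
\begin{center}
\begin{tabular}{lll}
vertex & neighborhood in $B_0$ & price\\ \hline
$d_p\in S_0$ & $x_1,\dots,x_p,x'_1,\dots,x'_p$ & $2P-u(p)+u(p-1)$\\
reward $e_p$ & $x_1,\dots,x_p$ & $(J+1)(a(p)-a(p-1))$\\
reward $e'_p$ & $x'_1,\dots,x'_p$ & $(J+1)(a'(p)-a'(p-1))$
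\end{tabular}
\end{center}
These prices are non-negative, since $a$ and $a'$ are non-decreasing and $0\le u(p)\le\rho<P$.

The vertices $e_1,\dots,e_D$ form one reward set, and $e'_1,\dots,e'_D$ form another. Thus there is one reward set for each term, and $T=2k$. Number the reward sets so that those of equation $1$ come first, then those of equation $2$, and so on. Let $t_\ell$ be the number of terms in equations $1,\dots,\ell$, so that $0=t_0<t_1<\dots<t_J=T$. Set $\theta_t=L_\ell(C)$, where $\ell$ is the largest index with $t_\ell\le t$.

\emph{Correctness.} Let $X\subseteq B_0$. For the $i$-th unknown, let $\xi_i$ be the largest $p\ge0$ such that its vertices $x_1,\dots,x_p,x'_1,\dots,x'_p$ all lie in $X$. Call any other vertex of $X$ \emph{stray}. Writing $u_i$ for the function $u$ of the $i$-th unknown, we have
\[ F_0(X)=\sum_i u_i(\xi_i)+P\cdot(\text{number of stray vertices}). \]
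So the test is regular. Since $\theta_0<P$, a passing set has no stray vertex.

Sets without stray vertices correspond bijectively to vectors $\xi$. For such a set the reward prices telescope, and the reward set of a term $a(\xi_i)$ pays $(J+1)a(\xi_i)$. Hence
\[ F_{t_\ell}(X)=L_\ell\bigl(A_1(\xi),\dots,A_J(\xi)\bigr)\qquad(0\le\ell\le J). \]
As $F_t(X)$ is non-increasing in $t$, the inequalities at the times $t_\ell$ imply all the others. By Lemma \ref{lm:balance}, $X$ passes if and only if $\xi$ solves the system.

A passing set can be processed in $H_0$ one unknown at a time, in the order $x_1,x'_1,d_1,x_2,x'_2,d_2,\dots$. This needs capital at most $\theta_0+2P\le K$. By Lemma \ref{lm:clock}, the clocked graph has budget at most $K$ if and only if the system is solvable.

\emph{The arcs.} For the $i$-th unknown, let $y$ and $y'$ be the clock vertices joined to its rewards $e_p$ and $e'_p$, respectively. Define the following word, in which the parentheses only show the pattern:
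\begin{align*}
W_i={}& e_D\cdots e_1\;\; y\;\;(x_1e_1)\cdots(x_De_D)\;\;(d_Dx_D)\cdots(d_1x_1)\\
      & (x'_1d_1)\cdots(x'_Dd_D)\;\;(e'_Dx'_D)\cdots(e'_1x'_1)\;\; y'\;\; e'_1\cdots e'_D .
\end{align*}
The whole word is
\[ z\;W_1\cdots W_k\;y_{T+1}\;z\;V, \]
where $V$ lists the triples $q_t\,y_t\,q_t$ in the reverse order of the first occurrences of the $y_t$.

The bought arcs do not cross each other. The clock arcs are nested, and the other bought arcs form the stems $x_1\cdots x_Dx_D\cdots x_1$ and $x'_1\cdots x'_Dx'_D\cdots x'_1$, which contain no other bought letter. This structure has $2k+1$ hairpins, namely the arcs $x_D$, the arcs $x'_D$, and $y_{T+1}$.

The sold arcs do not cross each other either. In each $W_i$ the letters $e$, $d$ and $e'$ form three consecutive stems. The arc $z$ encloses all of these, and the arcs $q_t$ lie side by side in $V$. This structure has $3k+(T+1)=5k+1$ hairpins.

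It remains to list the bought letters that occur exactly once between the two occurrences of each sold letter:
\begin{itemize}
\item for $e_p$ they are $y,x_1,\dots,x_p$;
\item for $d_p$ they are $x_p,\dots,x_1,x'_1,\dots,x'_p$;
\item for $e'_p$ they are $x'_p,\dots,x'_1,y'$;
\item for $q_t$ the only one is $y_t$;
\item for $z$ they are all the clock vertices.
\end{itemize}
These are exactly the neighborhoods in the clocked graph. All prices are polynomial in the unary size of the system, so we can pass to unit prices as in Section \ref{sec:simple}. \qed

\pfof{thm:hairpin} Lemmas \ref{lm:system} and \ref{lm:arcs} reduce 2-CSP with $k$ constraints, in polynomial time, to the unit-price ordering problem on circle bipartite graphs with $\Phi=O(k)$.

The $k$-\textsc{Clique} problem is a 2-CSP with $\binom k2$ constraints, whose alphabet is the vertex set. This proves W[1]-hardness.

A 3-SAT formula with $M$ clauses is a 2-CSP with at most $3M$ constraints and an alphabet of constant size: each clause selects a satisfying assignment of its variables, and must agree with each of them. We obtain $n=M^{O(1)}$ and $\Phi=O(M)$. An algorithm with running time $n^{O(\Phi^{1-\varepsilon})}$, for $0<\varepsilon<1$, would thus decide the formula in time $2^{O(M^{1-\varepsilon}\log M)}$. This contradicts the Satisfiability Hypothesis. \qed

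\section{Future Work and Open Problems}\label{sec:future}

Under the Max-SAT assumption, $2$ is the best base in terms of $m$ when prices are arbitrary. For unit prices we have excluded only subexponential dependence on $m$, assuming $\mathrm{FPT}\ne\mathrm W[1]$. Is there an $O^*((2-\varepsilon)^m)$ algorithm in that case? The clock of Section \ref{sec:clock} does not answer this, because it freezes a set by making its vertices expensive.

We also leave open the best running time in terms of $n$ alone, and whether Algorithm \ref{alg:walk} can be derandomized within the same time and space. For RNA instances, it would be interesting to know whether the problem parameterized by $\Phi$ belongs to W[1].

\end{document}
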